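# A Worst-Case Lower Bound for Exact Sequential Linear Programming under Arbitrary Trust-Region Radii

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential linear programming (SLP) is usually slow near a solution that is not a vertex. Gradient descent can be accelerated by its step sizes alone, which suggests doing the same for SLP through the trust-region radius. We prove that this is impossible in the worst case, for an $\ell_\infty$ trust region and exact vertex solutions of the subproblems. Let $n\ge4$ and $\kappa\ge1$, with $n\kappa$ larger than an absolute constant $C$. We construct a strictly convex equality-constrained quadratic program with $n$ variables, three degrees of freedom and reduced condition number at most $\kappa$. From an open set of feasible starting points, every sequence of radii leaves at least the fraction $(1-C/(n\kappa))^k$ of the initial error after $k$ iterations. The radii may depend on the solution and need not give descent. An exact line search leaves at most $(1-1/(n\kappa))^k$, so the bound is sharp up to $C$. With two degrees of freedom, suitable radii solve every such program in three iterations. On our hard instances, any positive relative tolerance in the subproblem also makes finite termination possible. The proof gives similar worst-case bounds for Gauss–Southwell relaxation and the subgradient method.

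**Keywords:** nonlinear optimization, sequential linear optimization, trust-region radius, tail convergence, lower bounds, first-order methods

## 1. Introduction

SLP computes each step by minimizing a linearization of the problem over a box. It has been used in refinery planning for decades [2, 3], and it underlies some active-set methods [4, 5]. Under standard regularity conditions it converges quadratically when the active constraints determine the solution; see, for example, [6]. When some degrees of freedom remain, it tends to zigzag. Wang, Zhang, Wang and Rong [1] regard this slow tail as the main obstacle to first-order methods for general constrained problems. They analyze an inexact penalty SLP method with a fixed radius and find its practical behavior sensitive to that radius. They close by asking for better radius updates and for the effect of the trust region on complexity.

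For the Euclidean ball, the radius has great power. It plays the role of a gradient step size, and the zigzagging described by Akaike [7] comes from choosing that step size greedily. On a convex quadratic, the reciprocal eigenvalues give finite termination, and Chebyshev step sizes reduce the dependence on the condition number from $\kappa$ to $\sqrt\kappa$ [8]. Occasional long steps accelerate gradient descent on general smooth convex functions as well [9, 10]. These schedules allow the objective to increase, so examples against descent rules say nothing about them.

Earlier negative results leave the corresponding question for SLP open. Yuan's example of linear convergence [11] concerns particular trust-region algorithms for nonsmooth problems. Guzmán and Nemirovski [12] rule out acceleration in $\ell_\infty$ geometry, up to a logarithmic factor. Their argument hides information about a nonquadratic function whose dimension grows with the iteration count. It does not apply to the tail on a fixed problem, or to a rule that knows the Hessian.

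### 1.1. Contributions

We determine, up to a constant, the worst-case tail of exact SLP on strictly convex equality-constrained quadratic programs when the radii are chosen optimally for each problem and starting point. It is $\Theta(n\kappa\log(1/\epsilon))$ iterations for relative error $\epsilon$, once $n\kappa$ exceeds an absolute constant (Lemma 2.1 and Theorem 3.7). An ordinary line search attains this order. Hence no radius rule has a better worst-case order, and none converges superlinearly on all these problems.

The basic example has four variables and one constraint. For large $n$, the lower bound holds even for minimizing $\frac12\|x\|_2^2$ over a three-dimensional subspace, which a Euclidean trust region does in one step. The bound also survives small perturbations of the Hessian and small subproblem errors, for a number of iterations inversely proportional to their size (Theorem 3.9).

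We then show that the main hypotheses are needed. Finite termination becomes possible with two degrees of freedom, with a Euclidean trust region, or with a separate radius for each variable. On the hard instances it also becomes possible with any positive subproblem tolerance, even if only vertices may be returned (Theorem 4.3). These are existence statements, not practical rules.

The proof views SLP as matching pursuit [13], or as a weak greedy algorithm [14], with arbitrary coefficients. The distance from the residual to its selected line is a standard quantity in that setting. Our new ingredient is a second quantity, constructed from a product of reflections, that confines all trajectories to a narrow region.

### 1.2. Organization

§2 describes the class of methods and proves the upper bound. §3 contains the lower bounds, and §4 gives the cases in which the radius does help. §5 treats two other first-order methods, and §6 concludes.

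## 2. A Framework of SLP Methods with Arbitrary Radii

Near a regular minimizer with strict complementarity, a nonlinear program is modeled by
$$\min_{x\in\mathbb R^n}\ f(x):=\tfrac12x^THx+\langle g,x\rangle\quad\text{s.t.}\quad Ax=b. \tag{QP}$$
We assume that (QP) is feasible and that $H$ is positive definite on $T:=\ker A$. The number of *degrees of freedom* is $\dim T$. The *reduced condition number* is the ratio of the extreme eigenvalues of $H$ restricted to $T$. We write $x^*$ for the solution and $\Delta(x):=f(x)-f(x^*)$.

### 2.1. Subproblems

At a feasible point $x^k$, the subproblem with radius $\delta_k$ is
$$\min_d\ \langle\nabla f(x^k),d\rangle\quad\text{s.t.}\quad Ad=0,\quad \|d\|_\infty\le\delta_k. \tag{LP}$$
Its feasible set is $\delta_kP$, where $P:=\{d\in T:\|d\|_\infty\le1\}=-P$. Its optimal value is $-\delta_kE(x^k)$, where, by duality,
$$E(x):=\max_{v\in P}\langle\nabla f(x),v\rangle=\min_\lambda\|\nabla f(x)+A^T\lambda\|_1$$
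is the KKT residual.

> **Algorithm 1** (SLP with arbitrary radii)
>
> 1. Choose a feasible $x^0$ and a tolerance $\tau\in[0,1)$.
> 2. For $k=0,1,\dots$:
>    - Choose any vertex $v^k$ of $P$ with $\langle\nabla f(x^k),v^k\rangle\ge(1-\tau)E(x^k)$.
>    - Choose any $\delta_k\ge0$ and set $x^{k+1}=x^k-\delta_kv^k$.

We call the algorithm *exact* if $\tau=0$. In that case the restriction to vertices matters only when (LP) has several solutions. A line search amounts to rescaling $\delta_k$, and a rejected step to setting $\delta_k=0$.

At feasible points, the $\ell_1$ penalty subproblem of [1] has the same solutions as (LP) whenever its penalty parameter satisfies $\rho\|\lambda\|_\infty<1$ for a multiplier $\lambda$ of (LP). Algorithm 1 therefore includes the exact, vertex-returning version of that method in this regime.

### 2.2. The error in the metric of the Hessian

Give $T$ the inner product $\langle y,d\rangle_H=y^THd$, and put $y=x-x^*$. Since $\nabla f(x^*)\perp T$,
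$$2\Delta(x)=\|y\|_H^2,\qquad\langle\nabla f(x),d\rangle=\langle y,d\rangle_H\quad(d\in T). \tag{2.1}$$
For feasible $x\ne x^*$, define
$$\theta(x):=\max_{v\text{ a vertex of }P}\frac{\langle y,v\rangle_H^2}{\|y\|_H^2\|v\|_H^2}.$$
This is the largest fraction of $\Delta(x)$ that one step along a vertex can remove.

The following is the usual estimate for steepest descent in a general norm [15, §9.4].

**Lemma 2.1.** *Suppose that the reduced condition number is at most $\kappa$. The exact algorithm with $\delta_k=E(x^k)/\|v^k\|_H^2$ satisfies $\Delta(x^k)\le(1-1/(n\kappa))^k\Delta(x^0)$.*

*Proof.* Let $\mu$ and $L$ be the extreme eigenvalues of $H$ on $T$. The step decreases $f$ by $E(x^k)^2/(2\|v^k\|_H^2)$, and $\|v^k\|_H^2\le nL$. Since $P$ contains the Euclidean unit ball of $T$, we have $E(x^k)^2\ge2\mu\Delta(x^k)$. ∎

## 3. Complexity analysis

We first study an abstract iteration in a finite-dimensional Euclidean space with norm $|\cdot|$. Its directions have equal length and lie close to a plane.

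**Assumption 3.1.** Let $N\ge4$ be even. Let $\bar u_i$, $i\in\mathbb Z$, be unit vectors in a plane $\Pi$, with strictly increasing polar angles $\varphi_i$ satisfying $\varphi_{i+N}=\varphi_i+\pi$. Let $u_i$ be unit vectors of the ambient space with
$$u_{i+N}=-u_i,\qquad|u_i-\bar u_i|\le z.$$

The iteration is
$$y^{k+1}=y^k-t_ku_{i_k},\qquad t_k\in\mathbb R,\qquad|\langle y^k,u_{i_k}\rangle|\ge(1-\tau)\max_i|\langle y^k,u_i\rangle|. \tag{G}$$
In §3.1 and §3.2, the positive constants $c$ and $C$ depend only on the angles and may change from line to line. We take $z$ and $\tau$ small enough in terms of the angles.

### 3.1. A transversal coordinate

Let $R_i$ be the reflection in the hyperplane $(u_i-u_{i+1})^\perp$. Since both vectors have unit length, $R_i$ exchanges them. Also $R_{i+N}=R_i$. Let $J$ be the rotation of $\Pi$ by $\pi/2$, and put $\bar\ell_i:=(-1)^iJ\bar u_i$.

**Lemma 3.2.** *Under Assumption 3.1, there are unit vectors $\ell_i$ such that*
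$$\ell_i\perp u_i,\qquad\ell_{i+1}=R_i\ell_i,\qquad\ell_{i+N}=-\ell_i,\qquad|\ell_i-\bar\ell_i|\le Cz.$$

*Proof.* Define $\bar R_i$ from the $\bar u_i$ in the same way, so that $\|R_i-\bar R_i\|\le Cz$. The map $\bar R_i$ is the identity on $\Pi^\perp$ and anticommutes with $J$ on $\Pi$. Hence $\bar R_i\bar\ell_i=\bar\ell_{i+1}$. As $N$ is even, $\bar\ell_{N+1}=-\bar\ell_1$. It follows that $\bar M:=\bar R_N\cdots\bar R_1$ equals $-I$ on $\Pi$ and $I$ on $\Pi^\perp$.

The orthogonal map $M:=R_N\cdots R_1$ satisfies $Mu_1=-u_1$ and $\|M-\bar M\|\le Cz$. By Weyl's inequality, $W:=(M+M^T)/2$ has exactly two negative eigenvalues, counted with multiplicity. Their eigenvectors span a plane $\Pi'$ containing $u_1$. This plane is invariant under $M$, because $M$ commutes with $W$.

Let $\ell_1$ be a unit vector of $\Pi'$ orthogonal to $u_1$. Then $M\ell_1=\pm\ell_1$. Since $\langle\ell_1,M\ell_1\rangle=\langle\ell_1,W\ell_1\rangle<0$, we have $M\ell_1=-\ell_1$.

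Twice the component of $\ell_1$ in $\Pi^\perp$ equals $(I+\bar M)\ell_1=(\bar M-M)\ell_1$, which has norm at most $Cz$. Moreover $|\langle\ell_1,\bar u_1\rangle|\le z$. After a change of sign if necessary, $|\ell_1-\bar\ell_1|\le Cz$.

Define the other $\ell_i$ by $\ell_{i+1}=R_i\ell_i$. Orthogonality to $u_i$ is preserved, and $M\ell_1=-\ell_1$ gives $\ell_{i+N}=-\ell_i$. The distance to $\bar\ell_i$ grows by at most $Cz$ in each of the $N$ steps of a period. ∎

The identity $\ell_{N+1}=-\ell_1$ holds exactly, not merely up to an error of order $z$. This will give a bound for all iteration counts.

For a point $y$, write
$$a_i:=\langle y,u_i\rangle,\qquad b_i:=\langle y,\ell_i\rangle,$$
and let $\omega$ be the length of its projection onto $\Pi$. The next lemma says that, away from $\Pi^\perp$, switching to the best direction cannot increase $|b_i|$.

**Lemma 3.3.** *Under Assumption 3.1, there is a constant $K$ with the following property. Suppose that $\omega>Kz|y|$, and let $a_j=\max_ia_i$. Then, for every $i$,*
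$$\tfrac12(a_j^2-a_i^2)\le b_i^2-b_j^2\le\tfrac32(a_j^2-a_i^2). \tag{3.1}$$
*If in addition $|a_m|\ge(1-\tau)a_j$, then $b_m^2\le(1+C\tau)b_j^2$.*

*Proof.* We first claim that, for $K$ large enough,
$$\begin{aligned}
a_j+a_{j\pm1}&\ge c\,\omega,\\
a_j^2-a_i^2&\ge c\,\omega^2&&\text{if }i\not\equiv j-1,j,j+1\pmod N,\\
b_i^2&\ge c\,\omega^2&&\text{if }i\not\equiv j\pmod N.
\end{aligned} \tag{3.2}$$

Consider first the planar vectors $\bar u_i,\bar\ell_i$ and a unit vector $w\in\Pi$ whose nearest direction is $\bar u_j$. Then $w$ lies between the two bisectors adjacent to $\bar u_j$. Its angle to either bisector is at most $(\varphi_{j+1}-\varphi_{j-1})/2<\pi/2$, so the first expression is positive. Only adjacent directions can tie with $\bar u_j$, so the second is positive. The third is positive because $w\ne\pm\bar u_i$ for $i\not\equiv j$.

The actual numbers $a_i/\omega$ and $b_i/\omega$ differ from their planar counterparts by at most $Cz|y|/\omega\le C/K$. Compactness of the unit circle now gives (3.2) for all large $K$, with $c$ independent of $K$.

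Put $s_i:=a_i^2+b_i^2$. To obtain (3.1), it suffices to show that
$$|s_i-s_j|\le\tfrac12(a_j^2-a_i^2). \tag{3.3}$$
This is trivial for $i\equiv j$. In the plane every $s_i$ equals $\omega^2$, so in general $|s_i-s_j|\le C\omega^2/K$. By the second line of (3.2), this proves (3.3) for nonadjacent indices when $K$ is large.

It remains to consider $i=j\pm1$. Let $e:=(u_j-u_i)/|u_j-u_i|$, and write $y=p+\nu e$ with $p\perp e$. Then $0\le\nu\le C(a_j-a_i)$. Let $Q$ be the orthogonal projector onto $\operatorname{span}(u_j,\ell_j)$. The reflection in $e^\perp$ exchanges $(u_j,\ell_j)$ and $(u_i,\ell_i)$. Therefore
$$s_j-s_i=|Q(p+\nu e)|^2-|Q(p-\nu e)|^2=4\nu\langle Qe-e,p\rangle.$$
The vector $e$ is within $Cz$ of $\Pi$, and $Q$ is within $Cz$ of the projector onto $\Pi$. Thus $|Qe-e|\le Cz$. By the first line of (3.2),
$$|s_j-s_i|\le Cz|y|(a_j-a_i)\le\frac CK\,\omega(a_j-a_i)\le\frac C{cK}(a_j^2-a_i^2).$$
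This proves (3.3) for large $K$.

For the last assertion, we may assume $m\not\equiv j$. By (3.1), the bound $a_j\le2\omega$, and the third line of (3.2),
$$b_m^2-b_j^2\le3\tau a_j^2\le12\tau\omega^2\le(12\tau/c)\,b_m^2.$$
Rearranging proves the assertion for small $\tau$. ∎

### 3.2. A lower bound for all step sizes

**Theorem 3.4.** *Under Assumption 3.1, there are $z_0,\tau_0,C_0>0$, depending only on the angles, such that the following holds for $z\le z_0$ and $\tau\le\tau_0$. Let $y^0\ne0$ and $\theta:=\max_i\langle y^0,u_i\rangle^2/|y^0|^2$. Every sequence obeying (G) satisfies*
$$|y^k|^2\ge\big(1-C_0(\theta+z^2)\big)_+^k\,|y^0|^2\qquad\text{whenever }k\tau\le1.$$
*In particular, if $\tau=0$, the inequality holds for every $k$.*

*Proof.* Define
$$\psi_k:=|y^k|^2-\langle y^k,u_{i_k}\rangle^2,\qquad r_k:=\langle y^k,\ell_{i_k}\rangle^2/\psi_k.$$
Both expressions are unchanged by a move along $u_{i_k}$, however long. They can therefore also be evaluated at $y^{k+1}$ with the index $i_k$. In particular, $|y^{k+1}|^2\ge\psi_k$.

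Fix $K$ as in Lemma 3.3. Choose $K_1$ so that $\omega\le Kz|y|$ implies $a_i^2,b_i^2\le K_1z^2|y|^2$ for all $i$. Put $\hat r_k:=\max\{r_k,2K_1z^2\}$. We claim that if $\psi_k>0$ and $\hat r_k<1/2$, then
$$\psi_{k+1}\ge(1-2\hat r_k)\psi_k,\qquad\hat r_{k+1}\le(1+C\tau)\hat r_k. \tag{3.4}$$
To prove this, take $y=y^{k+1}$, $i=i_k$ and $m=i_{k+1}$.

Suppose first that $\omega\le Kz|y|$. Then
$$\psi_{k+1}\ge(1-K_1z^2)|y|^2\ge(1-K_1z^2)\psi_k,\qquad r_{k+1}\le\frac{K_1z^2}{1-K_1z^2}\le2K_1z^2,$$
and (3.4) follows.

Otherwise, let $a_j$ be maximal and put $D:=a_j^2-a_i^2\ge0$. By (3.1),
$$0\le b_j^2\le b_i^2-D/2=r_k\psi_k-D/2.$$
Hence $D\le2r_k\psi_k$. As $r_k<1/2$, we also get $b_j^2\le r_k(\psi_k-D)$. On the other hand,
$$\psi_{k+1}=|y|^2-a_m^2\ge|y|^2-a_j^2=\psi_k-D.$$
These inequalities, together with $b_m^2\le(1+C\tau)b_j^2$, prove (3.4).

We may assume that $C_0\ge2$ and $C_0(\theta+z^2)<1$, since otherwise there is nothing to prove. Then $\psi_0\ge(1-\theta)|y^0|^2\ge|y^0|^2/2$. The $\bar u_i$ span $\Pi$, so at $y^0$ we have $\omega\le C(\sqrt\theta+z)|y^0|$. It follows that $\hat r_0\le C(\theta+z^2)$.

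If $l\tau\le1$, then $(1+C\tau)^l\le e^C$. For $C_0$ large enough, induction with (3.4) therefore gives $2\hat r_l\le C_0(\theta+z^2)<1$ for all $l\le k$. Consequently, for $k\ge1$,
$$|y^k|^2\ge\psi_{k-1}\ge(1-\theta)\big(1-C_0(\theta+z^2)\big)^{k-1}|y^0|^2,$$
which proves the theorem. ∎

### 3.3. Worst-case complexity of exact SLP

For $0<z\le1$, put
$$q_z(x):=(x_3-x_4)^2+\tfrac14(3x_1+x_2)^2+z^2x_1^2,$$
and consider
$$\min_{x\in\mathbb R^4}\ \tfrac12q_z(x)\quad\text{s.t.}\quad x_1+x_2+2x_3+2x_4=0. \tag{QP$_z$}$$
The map $Yx:=\big(x_3-x_4,\ (3x_1+x_2)/2,\ zx_1\big)$ is an isometry from $(T,\|\cdot\|_H)$ onto Euclidean $\mathbb R^3$. The solution is $x^*=0$.

**Lemma 3.5.** *For (QP$_z$), the following statements hold.*

*(i) The images under $Y$ of the vertices of $P$ are $\pm p_1,\dots,\pm p_4$, where*
$$p_1=(2,1,z),\quad p_2=(1,2,z),\quad p_3=(-1,2,z),\quad p_4=(-2,1,z).$$

*(ii) Every feasible $x\ne0$ has $\theta(x)\ge z^2/100$. The feasible point $\bar x:=(1,-3,\frac12,\frac12)$ has $\theta(\bar x)<z^2$.*

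*Proof.* A vertex $d$ has at least three coordinates equal to $\pm1$. If $d_3$ and $d_4$ are both $\pm1$, the constraint forces $d_3=-d_4$ and $d_1=-d_2=\pm1$. Otherwise $d_1=d_2=\pm1$, and $\{d_3,d_4\}=\{0,-d_1\}$. The candidates are thus
$$\pm(1,-1,1,-1),\quad\pm(1,1,0,-1),\quad\pm(1,1,-1,0),\quad\pm(1,-1,-1,1).$$
Their images are the $\pm p_i$. These lie on a sphere, so all eight are vertices.

For (ii), let $y=Yx$ and $m:=\max_i|\langle y,p_i\rangle|$. We have
$$\begin{aligned}
4y_1&=\langle y,p_1-p_4\rangle,\\
2y_2&=\langle y,p_2+p_3-p_1-p_4\rangle,\\
2zy_3&=\langle y,2p_1+2p_4-p_2-p_3\rangle.
\end{aligned}$$
Hence $z^2|y|^2\le(\frac14+4+9)m^2$, and $\theta(x)=m^2/((5+z^2)|y|^2)\ge z^2/100$. Finally, $Y\bar x=(0,0,z)$ gives $\theta(\bar x)=z^2/(5+z^2)$. ∎

From now on, $\bar u_1,\dots,\bar u_4$ are the vectors $(2,1,0)$, $(1,2,0)$, $(-1,2,0)$ and $(-2,1,0)$ divided by $\sqrt5$. All constants are therefore absolute.

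**Theorem 3.6.** *There are absolute constants $z_0,C_1>0$ such that, for $0<z\le z_0$, every run of the exact Algorithm 1 on (QP$_z$) from any feasible $x^0\ne0$ satisfies*
$$\Delta(x^k)\ge\big(1-C_1\theta(x^0)\big)_+^k\,\Delta(x^0)\qquad\text{for all }k.$$

*Proof.* The vectors $u_i:=p_i/\sqrt{5+z^2}$ satisfy Assumption 3.1 with $N=4$. By (2.1), and because all $p_i$ have the same length, $y^k:=Yx^k$ obeys (G) with $\tau=0$. Apply Theorem 3.4, and use $z^2\le100\,\theta(x^0)$. ∎

The theorem can be applied starting from any iterate. Thus, once a point is reached where the best single step makes little progress, no later sequence of radii has an average rate better by more than a constant factor.

We now obtain the main result.

**Theorem 3.7.** *There is an absolute constant $C$ such that the following holds for all $n\ge4$ and $\kappa\ge1$ with $n\kappa>C$. There is a problem (QP) with $n$ variables, three degrees of freedom and reduced condition number at most $\kappa$, together with a nonempty relatively open set of feasible starting points, from which every run of the exact Algorithm 1 satisfies*
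$$\Delta(x^k)\ge\Big(1-\frac C{n\kappa}\Big)^k\Delta(x^0),\qquad E(x^k)\ge\frac1{10}\Big(1-\frac C{n\kappa}\Big)^{k/2}E(x^0)$$
*for all $k$. If $\kappa=1$, the objective can be taken to be $\frac12\|x\|_2^2$.*

*Proof.* Let $T_4$ and $P_4$ be the subspace and polytope of (QP$_z$). Choose $c_1\ge1$ such that $\|d\|_2^2/c_1\le q_1(d)\le c_1\|d\|_2^2$ on $T_4$. Put $m:=\lfloor(n-4)/3\rfloor$. We add variables to (QP$_z$) without changing its iteration.

*Case 1: $m\ge6c_1$.* Put $s:=m/6$ and $\zeta^2:=c_1/s\le1$. Since $q_\zeta\ge\zeta^2q_1$, the form $sq_\zeta(d)-\|d\|_2^2$ is positive semidefinite on $T_4$. Write it as $\sum_{l=1}^3g_l(d)^2$, where the $g_l$ are linear. At each vertex of $P_4$ this sum is at most $s(5+\zeta^2)\le m$. Hence $|g_l|\le\sqrt m$ on $P_4$.

For each $l$, add $m$ variables constrained to equal $g_l(x_1,\dots,x_4)/\sqrt m$. Constrain any remaining variables to be zero. The box constraints on the new variables are redundant, so the new polytope $P$ is the lift of $P_4$. On the feasible subspace, $\|x\|_2^2=sq_\zeta(x_1,\dots,x_4)$.

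Take $z^2:=\zeta^2/\kappa$ and the objective $\frac s2q_z(x_1,\dots,x_4)$. Because $q_\zeta/\kappa\le q_z\le q_\zeta$, the reduced eigenvalues lie in $[1/\kappa,1]$. For $\kappa=1$, the objective agrees with $\frac12\|x\|_2^2$ on the feasible set, and only this restriction affects the algorithm.

*Case 2: $m<6c_1$.* Now $n$ is bounded by an absolute constant. Constrain all additional variables to be zero, and take the objective $\frac12q_z$ with $z^2:=c_1^2/\kappa$. For large $C$ we have $z\le1$, and the reduced condition number is at most $c_1^2/z^2=\kappa$. Taking $C$ large also excludes this case when $\kappa=1$.

In both cases $z^2=O(1/(n\kappa))$, so $z\le z_0$ if $C$ is large enough. The first four coordinates follow the exact algorithm on (QP$_z$). Theorem 3.6 gives the first inequality on the set $\{\theta(x^0)<z^2\}$, which is relatively open and nonempty by Lemma 3.5.

All vertices have equal $H$-norm, so $E(x)^2$ is a fixed multiple of $\theta(x)\Delta(x)$. The second inequality follows from $\theta(x^k)\ge z^2/100\ge\theta(x^0)/100$. ∎

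The same example rules out an improvement of the $O(1/k)$ rate for smooth convex problems.

**Corollary 3.8.** *There is an absolute $c>0$ with the following property. For every $K\ge1$, some problem (QP$_z$) satisfies $\min_{k\le K}\Delta(x^k)\ge c/K$ for every exact run started at $\bar x$. Its gradient is $4$-Lipschitz, and $\|\bar x-x^*\|_2<4$.*

*Proof.* Take $z^2:=\min\{z_0^2,1/(2C_1)\}/K$, where $z_0\le1$. For $k\le K$, Theorem 3.6 gives $\Delta(x^k)\ge(1-C_1Kz^2)z^2/2\ge z^2/4$. The Hessian has norm at most $\frac52+z^2$, and $\|\bar x\|_2^2=21/2$. ∎

### 3.4. Perturbed data and inexact subproblems

**Theorem 3.9.** *There are absolute constants $z_1,C>0$ such that the following holds for $0<\tau\le z\le z_1$. Consider any problem (QP) with the constraint of (QP$_z$) and with*
$$(1-\tau)q_z(d)\le d^THd\le(1+\tau)q_z(d)\qquad(d\in T).$$
*From a nonempty relatively open set of feasible starting points, every run of Algorithm 1 with tolerance $\tau$ satisfies*
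$$\Delta(x^k)\ge(1-Cz^2)^k\Delta(x^0)>0\qquad\text{for }k\le1/(3\tau).$$

*Proof.* There is a symmetric matrix $S$ with $\|S-I\|\le\tau$ and $d^THd=|SYd|^2$ on $T$. The unit vectors $u_i:=Sp_i/|Sp_i|$ are within $2(\tau+z)\le4z$ of the $\bar u_i$. The ratio of any two lengths $|Sp_i|$ is at least $1-2\tau$. Hence $y^k:=SY(x^k-x^*)$ obeys (G) with tolerance $3\tau$. At $y^0=(0,0,1)$ we have $\theta\le16z^2$. Apply Theorem 3.4 on the open set $\{\theta<17z^2\}$. ∎

For a prescribed small $\epsilon$, take $\tau$ of order $z^2/\log(1/\epsilon)$. The lower bound $\Omega(z^{-2}\log(1/\epsilon))$ then holds for an open set of Hessians, and for inexact vertex solutions.

## 4. Cases in which the radius helps

### 4.1. Other trust regions and two degrees of freedom

The first statement is Richardson's classical step-size choice [8], expressed through trust regions.

**Proposition 4.1.** *Replace the box in (LP) by a Euclidean ball, or by a box with a separate nonnegative radius for each variable. In either case, suitable radii solve (QP) from any feasible point in at most $\dim T$ exact steps.*

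*Proof.* Let $\tilde g\ne0$ be the Euclidean projection of $\nabla f(x)$ onto $T$, and let $t>0$. The step $-t\tilde g$ is the unique solution of the subproblem for the ball of radius $t\|\tilde g\|_2$. It is also the unique solution for the box $|d_i|\le t|\tilde g_i|$. Let $t$ run through the reciprocals of the eigenvalues of $H$ on $T$. ∎

**Proposition 4.2.** *If $\dim T\le2$, suitable radii make the exact Algorithm 1 solve (QP) from any feasible point in at most three iterations, however ties are broken.*

*Proof.* Work in the $H$-inner product, and let $u$ be a vertex of $P$ of largest norm. It is the unique maximizer of $\langle u,\cdot\rangle_H$ on $P$. If $y=x-x^*$ lies on $\mathbb Ru$, one step therefore suffices. Assume that it does not, and let $v$ be the vertex returned.

Suppose that $v\ne\pm u$. Write $y=y'+\gamma u$ and $v=v'+\gamma'u$, with $y',v'$ orthogonal to $u$. Then $y'=\alpha v'$ for some $\alpha\ne0$. From $\langle y,v\rangle_H\ge|\langle y,u\rangle_H|$ we obtain
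$$\alpha\|v'\|_H^2\ge|\gamma|\big(\|u\|_H^2-|\langle u,v\rangle_H|\big)\ge0.$$
Thus $\alpha>0$, and the radius $\alpha$ moves $y$ onto $\mathbb Ru$.

If $v=\pm u$, an exact line search makes $y$ orthogonal to $u$. The next vertex then differs from $\pm u$, and the preceding case applies. ∎

### 4.2. Inexact subproblem solutions

In the experiments of [1], the inexact method often needs fewer outer iterations than the exact one. The following theorem does not analyze that implementation. It does show that inexactness can remove an obstruction that no choice of radii removes, and that Theorem 3.9 cannot hold for all $k$.

**Theorem 4.3.** *Suppose that all vertices of $P$ have the same $H$-norm, as in the instances of Theorem 3.7. For every $\tau\in(0,1)$ and every feasible $x^0$, some choice of radii and admissible vertices makes Algorithm 1 reach $x^*$ in finitely many iterations.*

*Proof.* Work in the $H$-inner product, and let $\pm u_i$ be the normalized vertices. The sets
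$$\mathcal A_i:=\{y\in T:|\langle y,u_i\rangle|>(1-\tau)\max_j|\langle y,u_j\rangle|\}$$
are open and cover $T\setminus\{0\}$. Each contains $\mathbb Ru_i\setminus\{0\}$.

From $y\in\mathcal A_i$, any point of $y+\mathbb Ru_i$ can be reached in two iterations. Indeed, a sufficiently long step ends in $\mathcal A_i$ with the opposite sign of $\langle y,u_i\rangle$, and the second step returns as far as desired. Call this a *move*. Call a point *good* if finitely many moves take it to $0$. Since the $\mathcal A_i$ are open, a finite sequence of moves remains valid after small changes in its starting point and step lengths.

Link $y$ and $y'$ if both lie in some $\mathcal A_i$ and $y-y'\in\mathbb Ru_i$. Chains of links partition $T\setminus\{0\}$ into classes. Points in the same class can reach each other. For a class $X$, let $U(X)$ be the span of those $u_i$ for which $\mathcal A_i$ meets $X$.

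We first show that $X$ is an open subset of $U(X)$. Fix $y\in X$. Clearly $X\subset y+U(X)$. We can follow a chain to a point of $\mathcal A_i$, make a small move along $u_i$, and retrace the chain. Doing this for a basis of $U(X)$ shows that $X$ contains a neighborhood of $y$ in $y+U(X)$.

Next, let $a=\langle y,u_i\rangle$ have maximal absolute value. Then $y-(\tau/3)au_i$ is linked to $y$. Its norm is smaller by a factor bounded away from $1$, because the $u_i$ span $T$. Thus $0$ lies in the closure of $X$, and so $y\in U(X)$.

Suppose now that some class $X$ is not good, and choose it with $U:=U(X)$ of least dimension $d$. Then $d\ge2$. Relabel the vertices so that $u_1,\dots,u_d$ is a basis of $U$. The points $\sum_l\epsilon_lu_l$, with all $\epsilon_l>0$ and all ratios $\epsilon_{l+1}/\epsilon_l$ sufficiently small, form a nonempty open subset of $U$. They are good, because their terms can be removed in order.

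Remove from $U$ the origin and all subspaces of codimension at least two that are spanned by vertices. The remaining set $\Omega$ is open, dense and connected. The set $X\cap\Omega$ is open, nonempty and different from $\Omega$. It therefore has a boundary point $y'\in\Omega\setminus X$.

Let $X'$ be the class of $y'$, and put $U':=U(X')$. Every chain from $y'$ can be followed from nearby points of $X$, so $U'\subset U$. Equality would make $X'$ a neighborhood of $y'$ in $U$, which is impossible since $X'$ is disjoint from $X$. As $y'\in U'\cap\Omega$, the subspace $U'$ is a hyperplane of $U$. By minimality, $y'$ is good.

Starting at $y'$, perform the out-and-back chains for a basis of $U'$, and then move to $0$. Perturbing this finite sequence shows that $y'+e$ can reach $e+e'$ for all sufficiently small $e\in U$ and $e'\in U'$.

Choose $y'+e\in X$ with $e$ very small, and choose a vertex $u\in U\setminus U'$. There is $e'\in U'$ of size $O(\|e\|_H)$ with $e+e'\in\mathbb Ru$. At most one further move reaches $0$. Hence $X$ is good, a contradiction. ∎

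## 5. Other first-order methods

Theorem 3.4 applies directly to two classical methods. Let $G$ be the Gram matrix of $\bar u_1,\dots,\bar u_4$:
$$G=\frac15\begin{pmatrix}5&4&0&-3\\4&5&3&0\\0&3&5&4\\-3&0&4&5\end{pmatrix}.$$
Its eigenvalues are $2,2,0,0$.

**Corollary 5.1.** *There is an absolute constant $C$ such that the following statements hold for all sufficiently small $z>0$.*

*(i) Let $H:=(1-z^2)G+z^2I$, whose condition number is less than $2/z^2$. Consider Gauss–Southwell relaxation, which changes a coordinate maximizing $|(Hx^k)_i|$, by an arbitrary amount. For every $x^0\in\ker G$, it satisfies $\|x^k\|_H^2\ge(1-Cz^2)^k\|x^0\|_H^2$.*

*(ii) Let $h(y):=\max_i|\langle y,p_i\rangle|/\sqrt{5+z^2}$ on $\mathbb R^3$. Consider the subgradient method that uses the gradient of an active linear piece, with arbitrary step sizes. From $y^0=(0,0,1)$, it satisfies $h(y^k)\ge(z/10)(1-Cz^2)^{k/2}$.*

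*Proof.* For (i), $H$ is the Gram matrix of the unit vectors $u_i:=(\sqrt{1-z^2}\,\bar u_i,\ ze_i)$, where the $e_i$ are the coordinate vectors of $\mathbb R^4$. Each $u_i$ is within $2z$ of $(\bar u_i,0)$. The sequence $y^k:=\sum_ix_i^ku_i$ obeys (G) with $\tau=0$. For nonzero $x^0\in\ker G$ we have $Hx^0=z^2x^0$, so $\theta\le z^2$. Apply Theorem 3.4.

For (ii), the iteration is itself of the form (G), with $\theta<z^2$. Lemma 3.5(ii) gives $h(y)\ge z|y|/10$. ∎

In (i), the matrix is consistently ordered for the order $1,3,2,4$, and its Jacobi matrix has spectral radius $1-z^2$. By Young's theory [16], optimal *cyclic* over-relaxation has spectral radius $1-\Theta(z)$. On the same matrix, greedy selection prevents this square-root improvement for every choice of relaxation parameters.

In (ii), taking $z^2$ of order $1/K$ gives an $\Omega(1/\sqrt K)$ lower bound for the first $K$ iterations. It holds in dimension three, even for step sizes that depend on the solution.

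## 6. Conclusion

For SLP with an $\ell_\infty$ trust region and exact vertex solutions, the worst-case tail on strictly convex equality-constrained quadratic programs has order $n\kappa\log(1/\epsilon)$, even under the best possible radii. An improvement in the worst case must change something else, such as the shape of the trust region, the choice of subproblem solution, or the use of earlier steps.

The scope of the result has two limits. First, the bound for all $k$ uses vertices of equal $H$-norm, and we cover nearby Hessians only over a finite horizon. We do not know whether suitable radii give finite termination on generic problems. Second, our examples use at least one equality constraint. The corresponding question for unconstrained sign descent in three or more variables is not settled here.
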